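\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\HM}{HM}
\DeclareMathOperator{\J}{J}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\KK}{KK}
\DeclareMathOperator{\HMcK}{HMcK}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\val}{val}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Sharp Bounds for Chains of Polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The fine complexity of a constraint satisfaction problem (CSP) is linked to five kinds of chains of polymorphisms. For each of them, and for every $n\geq 2$, we determine exactly how long a shortest chain can be in a structure with $n$ elements. The answer is $n^2-n$ for Hagemann-Mitschke and Hobby-McKenzie chains, $n^2-n-1$ for J\'onsson and Noname chains, and $n^2-n+3$ for Kearnes-Kiss chains. For Hagemann-Mitschke chains, quadratic length is necessary even for core digraphs. The bounds make two searches of Bodirsky, Bul\'in, Starke, and Wernthaler conclusive. Given their computations, their 28 candidate trees with 18 vertices have P-complete CSPs, and their 16-vertex tree without a majority polymorphism has no near-unanimity polymorphism of any arity.
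\end{abstract}

\section{Introduction}
Let $\mathbb A$ be a finite relational structure. The problem $\Csp(\mathbb A)$ asks whether a given finite structure maps homomorphically to $\mathbb A$. Its complexity is controlled by the \emph{polymorphisms} of $\mathbb A$, that is, by the homomorphisms from the powers of $\mathbb A$ to $\mathbb A$. The border between P and NP-completeness is described by one finite system of identities~\cite{Bulatov17,Zhuk}, and so it can be located by one computer search. The known and conjectured borders inside P are described by infinite sequences of such systems. This article determines how far along these sequences one has to search.

\subsection{Chains of Polymorphisms}
A \emph{chain} is a sequence of operations in which consecutive members are tied together by identities (see Definition~\ref{def:chains}). If a finite core has no Hagemann-Mitschke chain of polymorphisms, then its CSP is NL-hard, and if it has no Hobby-McKenzie chain, then its CSP is P-hard~\cite{HobbyMcKenzie,LaroseTesson}. Kearnes-Kiss chains and Noname chains were conjectured to put the CSP into NL and into L, respectively~\cite{LaroseTesson,ELT}. J\'onsson chains are necessary for the existence of a near-unanimity polymorphism. None of these statements restricts the length of the chain.

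Bodirsky, Bul\'in, Starke, and Wernthaler~\cite{BBSW} met this difficulty in their computer classification of small orientations of trees (short: \emph{trees}). They stopped their searches at length 30 or 1000. They found 28 trees with 18 vertices that have no Hobby-McKenzie chain of length 1000, and left open whether these trees are P-hard. They also found a tree with 16 vertices that has no J\'onsson chain of length 1000, and noted that settling all lengths by counting operations would involve $12^{36}$ of them.

\subsection{Earlier Bounds}
Freese and Valeriote~\cite{FreeseValeriote} bounded the lengths of J\'onsson chains and related chains in terms of the size of the two-generated free algebra, and their bounds are sharp for that parameter. For an idempotent algebra with $n$ elements, however, this size can be $n^{n^2-n}$. For idempotent algebras given by operation tables, there are polynomial-time tests for the existence of chains~\cite{FreeseValeriote,ValerioteWillard,KazdaValeriote}. They work with chains that satisfy the identities locally, and combining local chains as in~\cite[Lemma~7]{BartoKazda} multiplies their lengths. We are not aware of an earlier upper bound that is polynomial in $n$, or of an earlier superlinear lower bound.

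The analogous question for the \emph{arity} of an operation has been studied for cube terms~\cite{KazdaZhuk} and for near-unanimity polymorphisms, where the least arity can be doubly exponential in the size of the domain~\cite{BartoDraganov}.

\subsection{Contributions}
For a given kind of chain, the \emph{threshold} for $n$ is the least $k$ such that every structure with $n$ elements that has such a chain of polymorphisms has one of length $k$.

\begin{theorem}\label{thm:main}
For every $n\geq 2$, the thresholds are as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
chain & condition & threshold\\
\midrule
Hagemann-Mitschke & $\HM(k)$ & $n^2-n$\\
J\'onsson & $\J(k)$ & $n^2-n-1$\\
Noname & $\NN(k)$ & $n^2-n-1$\\
Kearnes-Kiss & $\KK(k)$ & $n^2-n+3$\\
Hobby-McKenzie & $\HMcK(k)$ & $n^2-n$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

In more detail, we prove the following.
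\begin{enumerate}
\item For every $n\geq 2$ we construct two structures with $n$ elements and relations of arity at most three that together attain all five values.
\item We prove the matching upper bounds for the term operations of any algebra with $n$ elements. For example, by the theorem of Hagemann and Mitschke~\cite{HagemannMitschke}, if such an algebra generates a congruence $k$-permutable variety for some $k$, then the variety is $(n^2-n+1)$-permutable, and this is optimal.
\item We construct core digraphs with $O(m)$ vertices that have Hagemann-Mitschke chains, but none of length less than $m^2$.
\item Using the computations reported in~\cite{BBSW}, we deduce that the 28 trees mentioned above are P-complete, and that the tree with 16 vertices has no J\'onsson chain.
\end{enumerate}

\subsection{Outline of the Article}
Section~\ref{sec:prelim} defines the chains. In Section~\ref{sec:maps} we let binary operations act on pairs of elements and introduce the rank of such an action. The upper bounds are proved in Section~\ref{sec:upper} by making each step of a chain lower the rank. The lower bounds for structures and for digraphs follow in Sections~\ref{sec:lower} and~\ref{sec:digraphs}. Section~\ref{sec:trees} contains the consequences for trees.

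\section{Operations, Chains, Walks}\label{sec:prelim}
Throughout, $D$ is a set with $n\geq 2$ elements, and
\[N:=n^2-n,\qquad M:=N/2.\]
An operation $f$ is \emph{idempotent} if $f(a,\dots,a)=a$ for all $a$. A \emph{clone} is a set of operations that contains the projections and is closed under composition. We write $x,y$ for the binary projections and $x,y,z$ for the ternary ones. A finite structure is a \emph{core} if all its endomorphisms are injective.

For a ternary operation $p$, the binary operations $p(x,x,y)$, $p(x,y,x)$, and $p(x,y,y)$ are denoted by $p^{xxy}$, $p^{xyx}$, and $p^{xyy}$. The \emph{reverse} of $p$ is $\bar p:=p(z,y,x)$. For a binary operation $u$ we put $u^*:=u(y,x)$. Then
\begin{equation}\label{eq:reverse}
\bar p^{\,xyy}=(p^{xxy})^*,\qquad \bar p^{\,xxy}=(p^{xyy})^*,\qquad \bar p^{\,xyx}=p^{xyx}.
\end{equation}
We measure the length of a chain as in~\cite{BBSW}.

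\begin{definition}\label{def:chains}
Chains of length $k$ are defined as follows. All operations are ternary, except in a Noname chain, where they have arity four.
\begin{itemize}
\item $\HM(k)$: operations $p_1,\dots,p_k$ with $p_1^{xyy}=x$, $p_k^{xxy}=y$, and $p_i^{xxy}=p_{i+1}^{xyy}$ for $i<k$.
\item $\J(k)$: operations $j_1,\dots,j_{2k+1}$ with $j_1^{xxy}=x$, $j_{2k+1}^{xyy}=y$, and $j_i^{xyx}=x$ for all $i$, such that $j_{2i-1}^{xyy}=j_{2i}^{xyy}$ and $j_{2i}^{xxy}=j_{2i+1}^{xxy}$ for $1\leq i\leq k$.
\item $\NN(k)$: operations $f_0,\dots,f_k$ with $f_0(x,y,y,z)=x$ and $f_k(x,x,y,z)=z$, such that $f_i(x,x,y,x)=f_{i+1}(x,y,y,x)$ and $f_i(x,x,y,y)=f_{i+1}(x,y,y,y)$ for $i<k$.
\item $\KK(k)$: operations $e_0,\dots,e_k$ with $e_0=x$ and $e_k=z$, such that for $i<k$
\begin{equation}\label{eq:kk}
e_i^{xyy}=e_{i+1}^{xyy}\text{ and }e_i^{xyx}=e_{i+1}^{xyx}\ \ (i\text{ even}),\qquad e_i^{xxy}=e_{i+1}^{xxy}\ \ (i\text{ odd}).
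\end{equation}
\item $\HMcK(k)$: operations $d_0,\dots,d_k,p,e_0,\dots,e_k$ with $d_0=x$, $d_k^{xyy}=p^{xyy}$, $p^{xxy}=e_0^{xxy}$, and $e_k=z$, such that for $i<k$ we have \eqref{eq:kk} and
\[d_i^{xyy}=d_{i+1}^{xyy}\ \ (i\text{ even}),\qquad d_i^{xxy}=d_{i+1}^{xxy}\text{ and }d_i^{xyx}=d_{i+1}^{xyx}\ \ (i\text{ odd}).\]
\end{itemize}
\end{definition}

All operations in a chain are idempotent, and a chain of length $k$ can be padded to one of length $k+1$. A J\'onsson chain gives the Kearnes-Kiss chain $x,x,j_1,\dots,j_{2k+1},z$. A Kearnes-Kiss chain gives a Hobby-McKenzie chain with $d_0=\dots=d_k=p=x$. Finally, $\NN(k)$ implies $\HM(k+1)$, by putting $p_{i+1}:=f_i(x,y,z,z)$.

We define two equivalence relations on ternary operations:
\[s\mathrel\alpha t\iff s^{xyy}=t^{xyy},\qquad\quad s\mathrel\beta t\iff s^{xxy}=t^{xxy}\text{ and }s^{xyx}=t^{xyx}.\]
The operations $d_i,d_{i+1}$ above are $\alpha$-related for even $i$ and $\beta$-related for odd $i$. Condition~\eqref{eq:kk} says that $\bar e_i,\bar e_{i+1}$ are $\beta$-related for even $i$ and $\alpha$-related for odd $i$.

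A \emph{walk of length $k$} in a binary relation $R$ is a sequence $w_0,\dots,w_k$ with $(w_i,w_{i+1})\in R$ for all $i<k$. We use the standard view of chains as walks on the set of binary operations; see, e.g.,~\cite{KazdaValeriote}. The proof of Theorem~\ref{thm:main} relies on two results from the literature.

\begin{theorem}[{\cite[Theorem~1.1]{KKMM}}]\label{thm:directed}
A clone that contains a J\'onsson chain also contains a \emph{directed} J\'onsson chain, that is, ternary operations $q_1,\dots,q_k$ with $q_1^{xxy}=x$, $q_k^{xyy}=y$, $q_i^{xyx}=x$ for all $i$, and $q_i^{xyy}=q_{i+1}^{xxy}$ for $i<k$.
\end{theorem}

Conversely, $q_1,\dots,q_k$ yield $\J(k-1)$, by putting $j_{2i-1}:=q_i$ and $j_{2i}:=q_i(x,z,z)$. The second result is the algebraic form of the theorem of Hell and Ne\v set\v ril.

\begin{theorem}[\cite{Bulatov05}; see also~\cite{BartoKozik}]\label{thm:loop}
Let $O$ be a symmetric binary relation on a finite set that has a closed walk of odd length. Suppose that $O$ is preserved by idempotent operations that satisfy a system of identities which cannot be satisfied by projections on a two-element set. Then $O$ contains a loop $(a,a)$.
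\end{theorem}

This applies to Kearnes-Kiss chains: among projections, an even step in~\eqref{eq:kk} changes nothing, and an odd step cannot lead from $x$ or $y$ to $z$.

\section{Pair Maps}\label{sec:maps}
In this section and the next, $\C$ is a clone of idempotent operations on $D$, and all operations are taken from $\C$. Let $F$ be the set of its binary operations. The operations of $\C$ act on $F$ by composition, and componentwise on the powers of $F$. A subset that is closed under this action is a \emph{subuniverse}.

For $u,v\in F$, the \emph{pair map} $\pair uv$ is the map
\[D^2\to D^2,\qquad (a,b)\mapsto (u(a,b),v(a,b)).\]
We write $f=\pair{f_1}{f_2}$ for the components of a pair map. Pair maps form a monoid under composition, with identity $\id=\pair xy$, and they fix every diagonal pair $(a,a)$. The \emph{rank} $\rk f$ is the number of non-diagonal pairs in the image of $f$. We have $\rk\id=N$ and $\rk(fg)\leq\min(\rk f,\rk g)$, and $\rk f=0$ if and only if $f_1=f_2$. The rank $\rk\M$ of a monoid $\M$ of pair maps is the least rank of its elements.

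We call $\lambda_u:=\pair uy$ a \emph{left move} and $\rho_v:=\pair xv$ a \emph{right move}. Each of the two kinds forms a monoid, since $\lambda_u\lambda_v=\lambda_{u(v,y)}$ and $\rho_u\rho_v=\rho_{u(x,v)}$. Let $\tau:=\pair yx$. The \emph{mirror image} of $f$ is $f^*:=\tau f\tau=\pair{f_2^*}{f_1^*}$. Note that $(fg)^*=f^*g^*$ and $\lambda_u^*=\rho_{u^*}$.

\subsection{Lowering the Rank}
A \emph{retraction} is a pair map $\pi$ with $\pi\pi=\pi$. Every pair map has a power that is a retraction, so every monoid $\M$ of pair maps contains a retraction of rank $\rk\M$. Working with retractions of minimal image is a basic technique of tame congruence theory~\cite{HobbyMcKenzie}, and iterating binary operations along a walk is used in~\cite{KKMM}. We combine the two.

\begin{lemma}\label{lem:step}
Let $\pi$ be a retraction.
\begin{enumerate}
\item If $\rk(\pi f\pi)=\rk\pi$, then $(\pi f\pi)^m=\pi$ for some $m\geq1$.
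\item Suppose that a sequence of pair maps starts with $\id$ and ends with a map $f$ such that $\rk(\pi f\pi)<\rk\pi$. Then there are consecutive members $g,g'$ and $m\geq 1$ such that $(\pi g\pi)^m=\pi$ and $\rk((\pi g'\pi)^m)<\rk\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $\pi f\pi$ maps the image of $\pi$ onto itself. Some power of it is the identity on this image, and this power equals $\pi$. For the second statement, let $g'$ be the first member with $\rk(\pi g'\pi)<\rk\pi$, and apply the first statement to its predecessor $g$.
\end{proof}

A relation $R$ on a monoid is \emph{multiplicative} if it is reflexive and if $(f,f'),(g,g')\in R$ implies $(fg,f'g')\in R$.

\begin{lemma}\label{lem:descent}
Let $R$ be a multiplicative relation on a monoid of pair maps, and let $\M_k$ be the set of endpoints of walks of length $k$ from $\id$. Then $\M_k$ is a monoid. If some walk leads from $\id$ to a map of rank $0$, then $\rk\M_{k+1}<\rk\M_k$ whenever $\rk\M_k>0$.
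\end{lemma}
\begin{proof}
The termwise product of two walks of length $k$ is a walk of length $k$, so $\M_k$ is a monoid. Let $\pi\in\M_k$ be a retraction of rank $\rk\M_k>0$. Apply Lemma~\ref{lem:step} to a walk from $\id$ to a map of rank $0$. The pair $((\pi g\pi)^m,(\pi g'\pi)^m)$ lies in $R$, and its first entry is $\pi$. So its second entry, which has smaller rank, lies in $\M_{k+1}$.
\end{proof}

\subsection{The Parity of the Rank}
For Kearnes-Kiss and Hobby-McKenzie chains, one step of a walk will cost two operations. The next lemma shows that it also gains two units of rank.

\begin{lemma}\label{lem:parity}
Let $\M$ be a monoid of pair maps that is closed under mirror images. Then $\rk\M$ is even in each of the following cases.
\begin{enumerate}
\item For every $f\in\M$ we have $\lambda_{f_1}\in\M$.
\item $\M$ is a subuniverse of $F^2$, and $\C$ contains a Kearnes-Kiss chain.
\end{enumerate}
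\end{lemma}
\begin{proof}
Let $\pi\in\M$ be a retraction of least rank, and let $I$ be the set of non-diagonal pairs in its image. Every $f\in\M$ maps $I$ injectively to non-diagonal pairs, since otherwise $\rk(f\pi)<\rk\pi$. Put $\sigma:=\pi\tau$. Then $\sigma^2=\pi\pi^*\in\M$ permutes $I$. Since $\sigma$ fixes the diagonal pairs and has the same image as $\pi$, it permutes $I$ as well.

Suppose that $|I|$ is odd. Then $\sigma^{2m+1}(a,b)=(a,b)$ for some $(a,b)\in I$ and $m\geq 0$. So $\sigma^{2m}\pi\in\M$ maps $(b,a)$ to $(a,b)$, and its mirror image $f\in\M$ maps $(a,b)$ to $(b,a)$. In the first case, $\lambda_{f_1}\in\M$ maps $(a,b)$ to $(b,b)$, a contradiction.

In the second case, let $O:=\{g(a,b)\mid g\in\M\}$. This relation is preserved by $\C$ and has no loop. It is symmetric, because $\tau g(a,b)=g^*f(a,b)$. Hence $\sigma$ maps $O\cap I$ to itself. For $(c,d)\in O\cap I$, applying $\pi_1$ to $(c,d),(d,c)\in O$ gives $(c,\pi_1(d,c))\in O$, and $\pi_1(d,c)$ is the first entry of $\sigma(c,d)$. Therefore the first entries of $\sigma^i(a,b)$, for $0\leq i\leq 2m+1$, form a closed walk of odd length in $O$. This contradicts Theorem~\ref{thm:loop}.
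\end{proof}

\section{Shortening Chains}\label{sec:upper}
The results of this section give the upper bounds in Theorem~\ref{thm:main} when $\C$ is the clone of idempotent polymorphisms of a structure. They apply equally to the idempotent term operations of an algebra.

\subsection{Hagemann-Mitschke and J\'onsson Chains}
Let
\[P:=\{(p^{xyy},p^{xxy})\mid p\in\C\text{ ternary}\}.\]
This is a subuniverse of $F^2$. It contains $(y,x)$, and it is reflexive, as $p=u(x,z)$ shows. The condition $\HM(k)$ holds if and only if $P$ has a walk of length $k$ from $x$ to $y$.

\begin{theorem}\label{thm:hm}
If $\C$ contains a Hagemann-Mitschke chain, then it satisfies $\HM(N)$. If $\C$ contains a J\'onsson chain, then it satisfies $\J(N-1)$.
\end{theorem}
\begin{proof}
Identify $u\in F$ with $\lambda_u$. Then $x$ is the identity and $y$ is the only element of rank $0$. For ternary $p,q$ put $r:=p(q(x,y,z),q(y,y,z),z)$. Then
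\[r^{xyy}=p^{xyy}(q^{xyy},y)\qquad\text{and}\qquad r^{xxy}=p^{xxy}(q^{xxy},y).\]
So $P$ is multiplicative, and Lemma~\ref{lem:descent} gives a walk of length $N$ from $x$ to $y$.

If $p^{xyx}=q^{xyx}=x$, then $r^{xyx}=p(x,q(y,y,x),x)=x$. So the relation $\{(q^{xxy},q^{xyy})\mid q^{xyx}=x\}$ is multiplicative, too. Its walks from $x$ to $y$ correspond to directed J\'onsson chains. By Theorem~\ref{thm:directed} and Lemma~\ref{lem:descent} there is one of length $N$, and it yields $\J(N-1)$.
\end{proof}

\subsection{Noname Chains}
Here we adapt the classical way of shortening walks with a Hagemann-Mitschke chain; see~\cite[Section~5]{KKMM}.

\begin{theorem}
If $\C$ contains a Noname chain, then it satisfies $\NN(N-1)$.
\end{theorem}
\begin{proof}
For $f$ of arity four put $f^-:=f(x,y,y,z)$ and $f^+:=f(x,x,y,z)$. Write $s\equiv t$ if $s^{xyx}=t^{xyx}$ and $s^{xyy}=t^{xyy}$. This equivalence relation is preserved by $\C$. The identities of a Noname chain $f_0,\dots,f_k$ say that $f_0^-=x$, $f_i^+\equiv f_{i+1}^-$, and $f_k^+=z$.

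Suppose that $k\geq N$. By Theorem~\ref{thm:hm} there is a Hagemann-Mitschke chain $p_1,\dots,p_N$. Put $c_i:=f_i^-$ for $1\leq i<N$ and $c_N:=f_{N-1}^+$. For $1\leq i\leq N$ define
\[g_i(x_1,x_2,x_3,x_4):=p_i\bigl(f_{i-1}(x_1,x_2,x_3,x_4),\,c_i(x_1,x_3,x_4),\,f_i(x_1,x_2,x_3,x_4)\bigr).\]
Then $g_i^\pm=p_i(f_{i-1}^\pm,c_i,f_i^\pm)$. Since $N\geq 2$, we get $g_1^-=x$ and $g_N^+=f_N^+$. For $i<N$,
\[g_i^+\equiv p_i(f_i^-,f_i^-,f_{i+1}^-)=p_{i+1}(f_i^-,f_{i+1}^-,f_{i+1}^-)\equiv g_{i+1}^-.\]
So $g_1,\dots,g_N,f_{N+1},\dots,f_k$ is a Noname chain of length $k-1$. Repeating this proves the claim.
\end{proof}

\subsection{Kearnes-Kiss Chains}
For a ternary operation $s$ put $\gamma_s:=\pair{s(x,x,y)}{s(y,x,y)}$. Then $s\mathrel\beta t$ if and only if $\gamma_s=\gamma_t$. Define
\[s\diamond t:=s\bigl(t(x,y,z),t(y,y,z),t(z,y,z)\bigr).\]
Substituting $(x,y,y)$, $(x,x,y)$, and $(y,x,y)$ shows that
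\begin{equation}\label{eq:diamond}
(s\diamond t)^{xyy}=s^{xyy}(t^{xyy},y)\qquad\text{and}\qquad\gamma_{s\diamond t}=\gamma_s\gamma_t.
\end{equation}

\begin{theorem}
If $\C$ contains a Kearnes-Kiss chain, then it satisfies $\KK(N+3)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:diamond}, the maps $\gamma_s$ form a monoid on which the symmetric relation $R:=\{(\gamma_s,\gamma_t)\mid s\mathrel\alpha t\}$ is multiplicative. The reverses of the operations of a Kearnes-Kiss chain give a walk in $R$ from $\gamma_x=\id$ to $\gamma_z=\pair yy$, which has rank $0$.

The relation $R$ is preserved by $\C$. It is also preserved by taking mirror images, because replacing $s$ by $s(x,z,y)$ keeps $s^{xyy}$ and turns $\gamma_s$ into $\gamma_s^*$. So the monoids $\M_k$ from Lemma~\ref{lem:descent} are subuniverses of $F^2$ that are closed under mirror images. Their ranks are even by Lemma~\ref{lem:parity}, and hence $\M_M$ contains a map $\pair hh$ of rank $0$. This map equals $\gamma_{h(y,z)}$.

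Let the steps of a walk from $\id$ to $\pair hh$ be witnessed by $s_i\mathrel\alpha t_i$, for $1\leq i\leq M$. Then
\[z\mathrel\beta z\mathrel\alpha h(y,z)\mathrel\beta t_M\mathrel\alpha s_M\mathrel\beta\cdots\mathrel\beta t_1\mathrel\alpha s_1\mathrel\beta x.\]
This sequence has $2M+3$ steps, and the reverses of its members form a Kearnes-Kiss chain.
\end{proof}

\subsection{Hobby-McKenzie Chains}
The relation $E:=\{(s^{xyy},t^{xyy})\mid s\mathrel\beta t\}$ is a reflexive and symmetric subuniverse of $F^2$. Let $W_k$ be the set of endpoints of walks of length $k$ from $x$ in $E$, and let $W:=\bigcup_k W_k$. These sets are subuniverses of $F$. If $(u,u'),(v,v')\in E$, then
\begin{equation}\label{eq:E}
(u(v,y),u'(v',y))\in E\qquad\text{and}\qquad (u(x,v),u'(x,v))\in E.
\end{equation}
The first statement follows from~\eqref{eq:diamond}. For the second, replace each of the two witnesses $s$ of $(u,u')$ by $s(x,v(x,y),v(x,z))$.

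A Hobby-McKenzie chain has two halves. The following lemma lets us shorten both at once.

\begin{lemma}\label{lem:twosided}
There is a product $\pi$ of left and right moves such that $\pi_1,\pi_2^*\in W_M$ and such that for every $w\in W$ there are pair maps $g,h$ with $g\lambda_w\pi=\pi$ and $h\rho_{w^*}\pi=\pi$.
\end{lemma}
\begin{proof}
Let $R$ consist of all componentwise products of pairs of the form $(\lambda_u,\lambda_{u'})$ with $(u,u')\in E$ and $(\rho_v,\rho_v)$ with $v\in F$. It is a multiplicative relation on the monoid generated by all moves. The first components of $f\lambda_u$ and $f\rho_v$ are $f_1(u,y)$ and $f_1(x,v)$. Hence, by~\eqref{eq:E} and induction on the number of factors, $(f,f')\in R$ implies $(f_1,f_1')\in E$.

Let $\LL_k$ be the set of endpoints of walks of length $k$ in $R$ that start at a right move. These sets increase with $k$, and each is a monoid that contains all right moves. Its mirror image $\LL_k^*$ is a monoid that contains all left moves. Put $\M_k:=\LL_k\cap\LL_k^*$. If $f\in\M_k$, then $f_1\in W_k$ by the previous paragraph, and so $\lambda_{f_1}\in\M_k$. By Lemma~\ref{lem:parity}, all ranks $\rk\M_k$ are even. They are non-increasing and at most $2M$, so $\rk\M_{k+1}=\rk\M_k$ for some $k\leq M$.

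Let $\pi\in\M_k$ be a retraction of least rank. Since $\pi,\pi^*\in\LL_k$, we have $\pi_1,\pi_2^*\in W_M$. Let $w\in W$, and suppose that $\rk(\pi\lambda_w\pi)<\rk\pi$. Apply Lemma~\ref{lem:step} to the left moves along a walk from $x$ to $w$ in $E$. We obtain $(u,u')\in E$ and $m\geq1$ such that $(\pi\lambda_u\pi)^m=\pi$ and $f:=(\pi\lambda_{u'}\pi)^m$ has smaller rank than $\pi$. Now $f\in\LL_{k+1}$, because $(\pi,f)\in R$. Also $f\in\LL_k^*$, because $f$ is a product of copies of $\pi$ and left moves. This contradicts $\rk\M_{k+1}=\rk\M_k$.

So $\rk(\pi\lambda_w\pi)=\rk\pi$, and some power of $\pi\lambda_w\pi$ equals $\pi$. This provides $g$. To obtain $h$, apply the same argument to the retraction $\pi^*$ and take mirror images.
\end{proof}

\begin{theorem}
If $\C$ contains a Hobby-McKenzie chain, then it satisfies $\HMcK(N)$.
\end{theorem}
\begin{proof}
Let $p$ be the middle operation of the given chain, and put $u:=p^{xyy}$ and $v:=p^{xxy}$. The operations $d_i$ show that $u\in W$, and the operations $\bar e_i$ show that $v^*\in W$. Let $\pi$ be as in Lemma~\ref{lem:twosided}. We claim that $(\pi_1,\pi_2)\in P$.

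Recall that $P$ is a reflexive subuniverse. Thus, if $(f_2,f_1)\in P$, then $P$ contains $(f_2,w(f_1,f_2))$ and $(w(f_1,f_2),f_1)$ for all $w\in F$. Since $(y,x)\in P$ and $\pi$ is a product of moves, it follows that $(\pi_2,\pi_1)\in P$. Applying $p$ to $(\pi_1,\pi_1)$, $(\pi_2,\pi_1)$, and $(\pi_2,\pi_2)$ gives
\[\bigl(u(\pi_1,\pi_2),\,v(\pi_1,\pi_2)\bigr)\in P.\]
Choose $g$ with $g\lambda_u\pi=\pi$, and apply $g_1$ to this pair and $(\pi_2,\pi_2)$. We get
\[\bigl(\pi_1,\,v'(\pi_1,\pi_2)\bigr)\in P,\qquad\text{where } v':=g_1(v,y).\]
We have $(v')^*=g_1(v^*,x)\in W$, so there is $h$ with $h\rho_{v'}\pi=\pi$. Applying $h_2$ to $(\pi_1,\pi_1)$ and the last pair gives $(\pi_1,\pi_2)\in P$, as claimed. Let $p'$ be a witness.

Since $\pi_1\in W_M$, there are operations
\[x=d_0'\mathrel\alpha d_1'\mathrel\beta d_2'\mathrel\alpha\cdots\mathrel\beta d_N'\qquad\text{with}\qquad (d_N')^{xyy}=\pi_1.\]
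Let $d_0'',\dots,d_N''$ be such a sequence for $\pi_2^*$, and let $e_i'$ be the reverse of $d_{N-i}''$. By~\eqref{eq:reverse}, and since $N$ is even, $d_0',\dots,d_N',p',e_0',\dots,e_N'$ is a Hobby-McKenzie chain.
\end{proof}

\section{Structures that Need Long Chains}\label{sec:lower}
To attain the bounds, we force a chain to treat the non-diagonal pairs of $D$ one after the other. Enumerate these pairs as $(a_1,b_1),\dots,(a_N,b_N)$ so that
\[(a_{N+1-i},b_{N+1-i})=(b_i,a_i)\qquad\text{for all }i.\]
The structure $\mathbb A_n$ has domain $D$. Its relations are all subsets of size one or two, and
\[O_i:=\{(a_i,a_{i+1}),(b_i,a_{i+1}),(b_i,b_{i+1})\}\qquad(1\leq i<N).\]
The structure $\mathbb B_n$ is the expansion of $\mathbb A_n$ by the relations
\begin{align*}
L_i&:=\{(a_i,a_i),(a_i,b_i),(b_i,b_i)\}&&(1\leq i\leq N),\\
T_i&:=\bigl(\{a_i,b_i\}^2\times\{a_{i+1},b_{i+1}\}\bigr)\setminus\{(a_i,a_i,b_{i+1})\}&&(1\leq i\leq M).
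\end{align*}
Both structures are cores.

\subsection{The Polymorphisms}
For $X\subseteq\{1,\dots,r\}$, let $t_i^X\in D^r$ have the entry $b_i$ at the positions in $X$ and $a_i$ elsewhere. A \emph{profile} is a function $\varphi$ from the subsets of $\{1,\dots,r\}$ to $\{0,\dots,N\}$ with $\varphi(\emptyset)=0$ and $\varphi(X^c)=N-\varphi(X)$. An $r$-ary operation $f$ \emph{has profile} $\varphi$ if
\[f(t_i^X)=\begin{cases}b_i&\text{if }i\leq\varphi(X),\\ a_i&\text{otherwise.}\end{cases}\]
Every profile belongs to some operation. Indeed, constant tuples receive their own value. A tuple with exactly two distinct entries has exactly two representations, $t_i^X=t_{N+1-i}^{X^c}$, and they prescribe the same value. On all other tuples the operation is arbitrary.

\begin{lemma}\label{lem:profile}
An operation is a polymorphism of $\mathbb A_n$ if and only if it has a profile $\varphi$ with $\varphi(Y)\leq\varphi(X)+1$ for all $Y\subseteq X$. It is a polymorphism of $\mathbb B_n$ if and only if it has a monotone profile $\varphi$ such that
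\begin{equation}\label{eq:union}
\varphi(X\cup Y)\leq\max(\varphi(X),\varphi(Y))+1\qquad\text{whenever }\varphi(X),\varphi(Y)<M.
\end{equation}
\end{lemma}
\begin{proof}
An operation with a profile preserves the unary relations. So let $f$ be any operation that preserves them. It preserves $O_i$ if and only if $f(t_{i+1}^Y)=b_{i+1}$ implies $f(t_i^X)=b_i$ for all $Y\subseteq X$. If it preserves all $O_i$, then the case $X=Y$ shows that $\{i\mid f(t_i^X)=b_i\}$ has the form $\{1,\dots,\varphi(X)\}$. The function $\varphi$ is a profile by idempotence and because $t_i^X=t_{N+1-i}^{X^c}$.

For an operation with profile $\varphi$, preserving $O_i$ means that $\varphi(Y)\geq i+1$ implies $\varphi(X)\geq i$ for $Y\subseteq X$. Preserving $L_i$ means that $\varphi(Y)\geq i$ implies $\varphi(X)\geq i$ for $Y\subseteq X$. Preserving $T_i$ means that $\varphi(X),\varphi(Y)<i$ implies $\varphi(Z)\leq i$ for $Z\subseteq X\cup Y$. Both statements follow.
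\end{proof}

We write $\varphi_p$ for the profile of $p$ and omit braces and commas in sets. For a ternary polymorphism $p$, the operations $p^{xxy}$, $p^{xyx}$, and $p^{xyy}$ determine, and are determined by, the numbers $\varphi_p(3)$, $\varphi_p(2)$, and $\varphi_p(23)$, respectively. In each case the value $0$ corresponds to $x$, and $N$ corresponds to $y$.

\subsection{Hagemann-Mitschke and Noname Chains}
\begin{theorem}\label{thm:A}
The structure $\mathbb A_n$ has a Hagemann-Mitschke chain and a Noname chain of polymorphisms. It satisfies neither $\HM(N-1)$ nor $\NN(N-2)$.
\end{theorem}
\begin{proof}
For $1\leq i\leq N$, let $p_i$ have the profile with
\[\varphi(1)=N-i+1,\quad\varphi(2)=0,\quad\varphi(3)=i,\quad\varphi(12)=N-i,\quad\varphi(13)=N,\quad\varphi(23)=i-1.\]
These operations are polymorphisms by Lemma~\ref{lem:profile}. They form a Hagemann-Mitschke chain and satisfy $p_i^{xyx}=x$. Hence the 4-ary operations $x_1$, $p_1(x_1,x_2,x_4)$, \dots, $p_N(x_1,x_2,x_4)$, $x_4$ form a Noname chain.

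Every ternary polymorphism has $\varphi(3)\leq\varphi(23)+1$. So the $i$-th operation of any Hagemann-Mitschke chain has $\varphi(3)\leq i$, whereas the last one has $\varphi(3)=N$. Thus $\HM(N-1)$ fails, and therefore so does $\NN(N-2)$.
\end{proof}

\subsection{J\'onsson, Kearnes-Kiss, and Hobby-McKenzie Chains}
\begin{theorem}\label{thm:B}
The structure $\mathbb B_n$ has a J\'onsson chain, a Kearnes-Kiss chain, and a Hobby-McKenzie chain of polymorphisms. It satisfies none of $\J(N-2)$, $\KK(N+2)$, and $\HMcK(N-1)$.
\end{theorem}
\begin{proof}
For $1\leq i\leq N$, let $q_i$ have the monotone profile with
\[\varphi(1)=N-i,\quad\varphi(2)=0,\quad\varphi(3)=i-1,\quad\varphi(12)=N-i+1,\quad\varphi(13)=N,\quad\varphi(23)=i.\]
We check~\eqref{eq:union}. If $X\cup Y$ contains both $1$ and $3$, then $\max(\varphi(X),\varphi(Y))\geq M$, because $\varphi(1)+\varphi(3)=2M-1$. Otherwise $X\cup Y$ is contained in $X\cup\{2\}$ or in $Y\cup\{2\}$, and adding $2$ to a set raises $\varphi$ by at most one. So the $q_i$ are polymorphisms. They form a directed J\'onsson chain, which yields all three kinds of chains.

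\emph{J\'onsson chains.} Let $\varphi$ be the profile of a ternary polymorphism with $\varphi(2)=0$. We claim that
\[\varphi(3)\leq\varphi(23)\leq\varphi(3)+1.\]
The first inequality is monotonicity. If $\varphi(3)<M$, the second follows from~\eqref{eq:union}. If $\varphi(1)<M$, then~\eqref{eq:union} gives $\varphi(12)\leq\varphi(1)+1$, which is the same inequality for the complements. In the remaining case $\varphi(23)\leq M\leq\varphi(3)$. By the claim and induction, the operation $j_{2i+1}$ of a J\'onsson chain has $\varphi(23)\leq i+1$. Hence $\J(k)$ requires $k+1\geq N$.

For the other two chains, let $s,t$ be ternary polymorphisms whose profiles agree on the singletons $\{a\}$ and $\{b\}$. By monotonicity and~\eqref{eq:union},
\begin{equation}\label{eq:slow}
\varphi_s(ab)<M\quad\text{implies}\quad\varphi_t(ab)\leq\varphi_s(ab)+1.
\end{equation}

\emph{Kearnes-Kiss chains.} Suppose that $e_0,\dots,e_{N+2}$ is a chain. Follow the value $\varphi(12)$ backwards from $e_{N+2}=z$, where it is $0$. Odd steps keep it. Even steps keep $\varphi(1)$ and $\varphi(2)$, so~\eqref{eq:slow} applies to them. There are $M$ even steps between $e_1$ and $e_{N+2}$, and so $\varphi_{e_1}(12)\leq M$. But $\varphi_{e_1}(1)=\varphi_{e_0}(1)=N$, which contradicts monotonicity.

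\emph{Hobby-McKenzie chains.} Suppose that there is a chain of length $N-1$. Its second half has $M$ even steps, so the same argument gives $\varphi_{e_0}(12)\leq M$. Hence $\varphi_p(3)=\varphi_{e_0}(3)\geq M$. In the first half, follow $\varphi(23)$ from $d_0=x$, where it is $0$. Even steps keep it, and~\eqref{eq:slow} applies to the $M-1$ odd steps. Hence $\varphi_p(23)\leq M-1$, which again contradicts monotonicity.
\end{proof}

Theorems~\ref{thm:A} and~\ref{thm:B} complete the proof of Theorem~\ref{thm:main}.

\section{Digraphs that Need Long Chains}\label{sec:digraphs}
The structures above have quadratically many relations. For Hagemann-Mitschke chains, a single binary relation already forces quadratic length.

\begin{theorem}\label{thm:digraph}
For every $m\geq2$ there is a core digraph with at most $270m+45$ vertices that has a Hagemann-Mitschke chain of polymorphisms but does not satisfy $\HM(m^2-1)$.
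\end{theorem}

We use two observations. First, by~\eqref{eq:reverse}, $(u,v)\in P$ implies $(v^*,u^*)\in P$. So a Hagemann-Mitschke chain exists as soon as there is some $u$ with walks in $P$ from $x$ to $u$ and from $u$ to $u^*$. Second, for idempotent binary operations $u,u'$ put
\[[u,u'](a,b,c):=\begin{cases}u(a,c)&\text{if }b=c,\\ u'(a,c)&\text{otherwise.}\end{cases}\]
If $[u,u']$ is a polymorphism, then it witnesses $(u,u')\in P$. We will apply this to operations that differ in one value, an idea taken from the dismantling technique of Larose, Loten, and Tardif~\cite{LLT}.

\subsection{Two Binary Relations}
Let $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$ be disjoint sets of size $m$, and order $B$ by its indices. The structure $\mathbb S_m$ has domain $A\cup B$ and the relations
\begin{align*}
Q_1&:=\{(a,a)\mid a\in A\}\cup(B\times A)\cup\{(b_j,b_k)\mid j<k\},\\
Q_2&:=\{(a_i,a_{i+1})\mid i<m\}\cup(B\times(A\cup B)).
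\end{align*}

\begin{lemma}\label{lem:S}
The only endomorphism of $\mathbb S_m$ is the identity. The structure $\mathbb S_m$ has a Hagemann-Mitschke chain of polymorphisms but does not satisfy $\HM(m^2-1)$.
\end{lemma}
\begin{proof}
An endomorphism preserves the set $A$ of elements with a $Q_1$-loop. It fixes $A$ pointwise, because $Q_2$ is a directed path on $A$. It then preserves the set $B$ of elements that are $Q_1$-related to all of $A$, and it fixes $B$ pointwise, because $Q_1$ is a strict linear order on $B$.

Suppose that a polymorphism $p$ has $p(a_i,b_j,b_j)=a_i$. If $j<m$, then $Q_1$ forces $p(a_i,a_i,b_{j+1})=a_i$. If $j=m$ and $i<m$, then $Q_2$ forces $p(a_{i+1},a_{i+1},b_1)=a_{i+1}$. So if $w_0=x,w_1,\dots$ is a walk in $P$ and $t<m^2$, then $w_t$ maps the $(t+1)$-st pair of $A\times B$, in lexicographic order, to its first entry. In particular $w_t\neq y$, and $\HM(m^2-1)$ fails.

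It remains to construct a chain. Let $q(c_1,c_2,c_3)$ be the least element of $B$ among its arguments, if there is one. Otherwise let it be $c_3$ if $c_1=c_2$, and $c_1$ if $c_1\neq c_2$. This is a polymorphism. Indeed, on $A$ both relations act as injective partial maps, which commute with $q$. Moreover, an element of $B$ is $Q_2$-related to everything, and the least element of $B$ in a triple is $Q_1$-related to every $Q_1$-successor of an entry of the triple. Since $q^{xxy}=(q^{xyy})^*$, it suffices to find a walk from $x$ to $q^{xyy}$.

Form a list $Z$ that starts with the pairs $(b_j,b_k)$ with $k<j$, by increasing $k$, and continues with $A\times B$ in lexicographic order. Let $u_t$ map the first $t$ pairs of $Z$ to their second entry, and all other pairs to their first entry. Then $u_0=x$ and $u_{|Z|}=q^{xyy}$. For $Q\in\{Q_1,Q_2\}$ and $(c,d),(c',d')\in Q$, the following hold.
\begin{itemize}
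\item If $(c,c')\in Z$, then $(c',d)\in Q$. This is clear if $Q=Q_2$ or $d\in A$, since $c'\in B$. Otherwise $c'<c<d$ in $B$.
\item If $(d,d')\in Z$ and $(c,d')\notin Q$, then $(c,c')$ occurs in $Z$ strictly before $(d,d')$. Indeed, we have $c',d'\in B$. For $Q_1$ we have $c'<d'$, and either $c=d\in A$, or $c\in B$ and $c\geq d'$. For $Q_2$ we have $c=a_i$ and $d=a_{i+1}$ for some $i$.
\end{itemize}
On two $Q$-related triples with outer entries $c,c'$ and $d,d'$, the operation $[u_{t-1},u_t]$ returns $(c,d)$, $(c',d')$, $(c',d)$, or $(c,d')$. If it returns one of the last two pairs, then the corresponding statement above shows that this pair lies in $Q$. So $[u_{t-1},u_t]$ is a polymorphism, and $u_0,\dots,u_{|Z|}$ is a walk in $P$.
\end{proof}

\subsection{One Binary Relation}
The general translation of structures into digraphs from~\cite{BDJN} spends vertices on every tuple of a relation, which would destroy the quadratic bound. We use a translation of linear size.

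Let $Q_0$ be the equality relation on $A\cup B$. A vertex of the digraph $\mathbb H_m$ is a pair $([i,j],\ell)$ of an integer \emph{interval} with $0\leq i\leq j\leq 8$ and a \emph{label} $\ell$. The label is either \emph{blank} or a pair $(s,c)$ of a \emph{sort} $s\in\{0,1,2\}$ and a \emph{value} $c\in A\cup B$. So there are $45(6m+1)$ vertices. There is an edge from $([i,j],\ell)$ to $([i',j'],\ell')$ if the following three conditions hold.
\begin{enumerate}
\item[(a)] $i<i'$ and $j<j'$.
\item[(b)] If $i'=j'=2s+4$ for a sort $s$, then $\ell$ has sort $s$.
\item[(c)] If $\ell=(s,c)$ and $\ell'=(s',c')$, then $(c,c')\in Q_s$.
\end{enumerate}

\begin{lemma}\label{lem:H}
The digraph $\mathbb H_m$ has a Hagemann-Mitschke chain of polymorphisms.
\end{lemma}
\begin{proof}
For an idempotent polymorphism $f$ of $\mathbb S_m$, define an operation $\hat f$ on $\mathbb H_m$ as follows. Its interval is the smallest one that contains the intervals of all arguments. If all arguments have the same sort $s$, with values $c_1,\dots,c_r$, then its label is $(s,f(c_1,\dots,c_r))$. Otherwise its label is blank. Clearly $\hat f$ is idempotent and preserves (a) and (c). It preserves (b) because the resulting interval is a single point only if all arguments have that interval. The map $f\mapsto\hat f$ commutes with identification of variables. So Lemma~\ref{lem:S} gives a walk in $P$ from $\hat x$ to $\hat y=\hat x^*$.

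We now transform $x$ into $\hat x$ by changing the image of one pair of vertices $(v,v')$ at a time, in three rounds. In the first round we go through the pairs by increasing left endpoint of $v$, and set the left endpoint of the image to that of $\hat x(v,v')$. In the second round we do the same for the right endpoint, by decreasing right endpoint of $v$. These orders ensure that (a) is maintained. Conditions (b) and (c) are maintained because the labels stay the same and the intervals only grow. In the third round we erase the label of the image if $v$ and $v'$ have no common sort. This keeps (a) and (c). It keeps (b), because every label that (b) requires is still present in the polymorphism $\hat x$.

We obtain a sequence of idempotent polymorphisms in which consecutive members $u,u'$ differ on at most one pair. As $\mathbb H_m$ has no loops, $u$ and $u'$ agree on at least one end of each edge of $\mathbb H_m^2$. So $[u,u']$ is a polymorphism, and we have a walk in $P$ from $x$ to $\hat x$.
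\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
Let $r$ be a homomorphism from $\mathbb H_m$ onto a core subgraph $\mathbb G$ that is the identity on $\mathbb G$. Composing the chain from Lemma~\ref{lem:H} with $r$ gives a chain for $\mathbb G$.

For a sort $s$, let $U_s$ be the set of vertices that have an edge to $v_{2s+4}$ for some directed path $v_0\to\dots\to v_8$ in $\mathbb H_m$. By (a), the interval of $v_i$ is $[i,i]$. So by (b), all vertices of $U_s$ have sort $s$. Such a path exists: give $v_3,v_5,v_7$ the sorts $0,1,2$ and arbitrary values, and leave the other labels blank. Hence $U_s$ contains every vertex of sort $s$ whose interval lies in $[0,3]$. For $s\in\{1,2\}$ let
\[\tilde Q_s:=\{(v,v')\in U_0^2\mid v\to w\to w'\leftarrow v'\text{ for some }w\in U_s\text{ and }w'\in U_0\}.\]
The relations $U_0,\tilde Q_1,\tilde Q_2$ have primitive positive definitions, so all polymorphisms of $\mathbb H_m$ preserve them.

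By (c), the map $\val$ that sends a vertex to its value is a homomorphism from $(U_0;\tilde Q_1,\tilde Q_2)$ to $\mathbb S_m$. The map $\iota(c):=([0,1],(0,c))$ is a homomorphism in the other direction: for $(c,c')\in Q_s$ take $w=([1,2],(s,c))$ and $w'=([2,3],(0,c'))$. By Lemma~\ref{lem:S}, the endomorphism $\val\circ\, r\circ\iota$ is the identity. So if $p_1,\dots,p_k$ is a Hagemann-Mitschke chain for $\mathbb G$, then the operations $\val(p_i(r\iota(x),r\iota(y),r\iota(z)))$ form one for $\mathbb S_m$. Hence $k\geq m^2$.
\end{proof}

\section{Consequences for Trees}\label{sec:trees}
The two corollaries below combine Theorem~\ref{thm:main} with computations reported in~\cite[Section~7.2]{BBSW}, which we have not repeated. All trees in this section are cores.

\begin{corollary}
The 28 trees with 18 vertices that fail $\HMcK(1000)$ according to~\cite{BBSW} (the trees E1--E14 and their edge reversals) have no Hobby-McKenzie chain. Their CSPs are P-complete.
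\end{corollary}
\begin{proof}
The threshold for 18 elements is $306$. A finite core without a Hobby-McKenzie chain pp-constructs Horn-3SAT and is therefore P-hard~\cite{HobbyMcKenzie,LaroseTesson}; see~\cite[Section~6.6]{BBSW}. According to~\cite{BBSW}, these trees have totally symmetric polymorphisms of all arities, so their CSPs are in P.
\end{proof}

According to~\cite{BBSW}, all trees with at most 15 vertices are in NL. So if $\mathrm{NL}\neq\mathrm P$, the smallest P-hard tree has 16, 17, or 18 vertices.

\begin{corollary}
The tree D of~\cite{BBSW}, which has 16 vertices and fails $\J(1000)$, has no J\'onsson chain. It is a smallest core tree without a near-unanimity polymorphism.
\end{corollary}
\begin{proof}
The threshold for 16 elements is $239$. A near-unanimity polymorphism would yield a J\'onsson chain. All smaller core trees have a majority polymorphism~\cite{BBSW}.
\end{proof}

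\section{Open Problems and Future Work}
Theorem~\ref{thm:digraph} covers only Hagemann-Mitschke chains.

\begin{question}
Do core digraphs with $n$ vertices need length $\Omega(n^2)$ for the other four kinds of chains?
\end{question}

Our lower bounds are not attained by trees, and the data in~\cite{BBSW} suggest that shortest Hagemann-Mitschke chains of trees grow only linearly. The search for these chains was stopped at length 30, whereas the threshold for 20 elements is 380. So Theorem~\ref{thm:main} does not yet prove that the trees which failed that search are NL-hard.

\begin{question}
Does every tree with $n$ vertices that has a Hagemann-Mitschke chain have one of length $O(n)$?
\end{question}

\end{document}
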